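\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sparse}{\textsc{Sparse}}

\title{Crossing Lengthscales and the Cost of Gaussian Process Regression\\ with Spectral Mixture Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral mixtures are dense among stationary covariance functions, so they are a natural test of whether Gaussian process regression can be fast for every prior and every dataset. In fixed dimension, we bound their cost from both sides by the \emph{crossing ratio} $\chi$ of the prior, which measures how far the correlation ellipsoids of its components are from being nested. On any $N$ inputs, the log marginal likelihood and posterior mean can be computed in $N\chi^{\omega-1}$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. This omits factors polynomial in the number of components and in the logarithms of $N$, the signal to noise ratio and the inverse accuracy. Conversely, for \emph{every} pair of component shapes, the posterior mean at polynomially small noise is at least as hard as a batch of sparse linear systems of size about $\chi$. For two shapes of equal volume, these problems are equivalent under randomised reductions, up to polylogarithmic factors. Under the hyperclique hypothesis, evaluating the marginal likelihood to inverse polynomial accuracy takes superlinear time as soon as $\chi$ is a positive power of $N$. Finally, given a bound on the bandwidth, one precomputation replaces $N$ in the upper bound by the number of occupied cells at that resolution.
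\end{abstract}

\section{Introduction}

Learning a Gaussian process (GP) model means evaluating its marginal likelihood for many candidate priors. Each evaluation costs $O(N^3)$ by Cholesky factorisation, and most faster methods restrict either the covariance function or the layout of the data.

\citet{cheema2024} set out the ideal of a method whose cost per step avoids scaling with $N$ for any dataset and any prior. Their integrated Fourier features (IFF) move towards it. After one pass over the data, each step costs $O(M^3)$ with $M$ features, for a broad class of stationary priors in low dimensions. They leave quasi-periodic priors, whose spectral peaks can become arbitrarily narrow, and non-stationary priors for future work. Behind these extensions lies a more basic question: which priors can be handled quickly on every dataset, and which cannot?

We answer this for spectral mixtures \citep{wilson2013} with a moderate number of components, the negative part being conditional on standard complexity hypotheses. Narrow peaks, high frequencies, widely separated scales and irregular amplitudes turn out to be harmless. The obstacle is a pair of components whose lengthscales \emph{cross}, with each much longer than the other in some direction. One volume ratio $\chi$ measures this, and it enters both the algorithm and the lower bounds.

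Section~\ref{sec:background} fixes the setting and Section~\ref{sec:related} covers earlier work. The results are in Section~\ref{sec:main}, with examples in Section~\ref{sec:examples} and full proofs in the appendices. Throughout, the dimension is fixed and the likelihood is Gaussian. Our contributions are the following.
\begin{itemize}
\item We give a deterministic algorithm for arbitrary inputs with cost $N\chi^{\omega-1}$, up to factors polynomial in the number of components and in logarithms (Theorem~\ref{thm:upper}). The components may have arbitrary non-stationary amplitudes.
\item We show that every pair of shapes with crossing ratio $\chi$ can simulate, at polynomially small noise, polynomially conditioned sparse linear systems of size $\chi$, up to polylogarithmic factors. For shapes of comparable volume we prove the converse (Theorem~\ref{thm:equiv}).
\item We classify all model classes that are defined by a set of allowed shapes. Each is either solvable in nearly linear time or as hard as general sparse linear systems. We also give conditional lower bounds for high accuracy evaluation of the marginal likelihood (Corollary~\ref{cor:dichotomy}).
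\item For spectral mixtures of bounded bandwidth, we take the dependence on $N$ out of the training loop, up to logarithms. With nested shapes, a step is nearly linear in the number $M$ of occupied resolution cells, however narrow the peaks (Theorem~\ref{thm:pre}).
\end{itemize}

\section{Background}\label{sec:background}

We observe $y_n=f(x_n)+\rho_n$ at $x_1,\dots,x_N\in\R^D$, where $f\sim\mathcal{GP}(0,k)$ and the $\rho_n\sim\mathcal N(0,\sigma_n^2)$ are independent. Put
\[
A=I+\left[\frac{k(x_n,x_m)}{\sigma_n\sigma_m}\right]_{n,m},\qquad \mathsf y_n=\frac{y_n}{\sigma_n},\qquad [\mathsf k_*]_n=\frac{k(x_n,x_*)}{\sigma_n}.
\]
The posterior mean and variance at $x_*$ are $\mathsf k_*^\top A^{-1}\mathsf y$ and $k(x_*,x_*)-\mathsf k_*^\top A^{-1}\mathsf k_*$, and the log marginal likelihood is
\[
\Lcal=-\tfrac12\mathsf y^\top A^{-1}\mathsf y-\tfrac12\log\det A-\tfrac12\textstyle\sum_n\log(2\pi\sigma_n^2).
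\]

A \emph{shape} is a positive definite $D\times D$ matrix $\Lambda$ of squared lengthscales. We write $|\tau|_\Lambda=(\tau^\top\Lambda^{-1}\tau)^{1/2}$ and $g_\Lambda(\tau)=\exp(-|\tau|_\Lambda^2/2)$. The correlation ellipsoid $\{|\tau|_\Lambda\le1\}$ has volume proportional to $(\det\Lambda)^{1/2}$. A spectral mixture is a kernel
\begin{equation}\label{eq:sm}
k(\tau)=\sum_{i=1}^Q c_i\cos(\zeta_i^\top\tau)\,g_{\Lambda_i}(\tau),\qquad c_i\ge0 .
\end{equation}

We count arithmetic operations on real numbers, including elementary functions, and round to integers only to locate grid cells. Constants may depend on $D$. We let $\omega\in[2,3]$ be any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

\paragraph{Reference problems} $\Sparse(n,m)$ is the problem of solving $Zu=h$ to Euclidean error $\epsilon$. Here $Z$ is block diagonal with square blocks, has at most $n$ nonzeros in total and at most $m$ per block, and $n,\|Z\|,\|Z^{-1}\|,\|h\|\le\kappa$. The case $m=n$ is a general sparse linear system.

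We use two hypotheses, both for randomised algorithms. The \emph{cycle hypothesis} \citep{ancona2019} implies that for every $c>0$ there is a $q$ such that directed $q$-cycles in graphs with $n$ edges cannot be detected in time $O(n^{2-c})$. The \emph{hyperclique hypothesis} \citep{lincoln2018} says that for $q\ge4$ and $c>0$, cliques of size $q$ in 3-uniform hypergraphs on $n$ vertices cannot be detected in time $O(n^{q-c})$. Our reductions are unconditional. Their consequences hold in any model that can run them and for which the relevant hypothesis is assumed.

\section{Related Work}\label{sec:related}

\paragraph{Fourier and variational features} Sparse variational regression \citep{titsias2009} costs $O(NM^2)$ per step. Features that do not depend on the hyperparameters reduce this to $O(M^3)$ \citep{hensman2017,cheema2024}. Equispaced Fourier methods give fast matrix-vector products \citep{greengard2025}, also for some non-stationary kernels \citep{kielstra2024}. The resulting solvers have iteration bounds that grow polynomially with the condition number.

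\paragraph{Multiscale factorisations} For $D=1$, state space and semiseparable methods handle quasi-periodic kernels with rational spectra in linear time \citep{foreman2017}. In higher dimensions, \citet{schafer2021} prove nearly linear cost for sparse Cholesky factorisation of elliptic Green's functions at homogeneously distributed points. The cost bounds of \citet{harbrecht2024} assume quasi-uniform points. \citet{cao2026} obtain sparsity by designing a new prior. We borrow elimination from fine to coarse scales from this literature. Our decay estimate uses the exponential conjugation of \citet{combes1973}.

\paragraph{Hardness} Lower bounds for kernel regression are known when the dimension grows with $N$ \citep{backurs2017}. \citet{kyng2017} showed that several structured families of linear systems are as hard as general ones, and our use of averaging equations follows that work and \citet{ding2022}. \citet{musco2018} detect triangles from accurate spectral sums, and we extract cycles from log determinants in a similar way. The passage from hypercliques to cycles is due to \citet{lincoln2018}. We know of no earlier work that bounds the cost of a mixture prior from both sides in terms of the geometry of its components.

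\section{The Crossing Ratio}\label{sec:main}

We work with a class larger than \eqref{eq:sm}, of the kind used for non-stationary modelling by \citet{fuentes2001}.

\paragraph{A1} The kernel is $k(x,x')=\sum_{j=1}^J w_j(x)w_j(x')g_{\Lambda_j}(x-x')$, where the $w_j$ are arbitrary real functions that can be evaluated in constant time. The components are ordered so that $\det\Lambda_1\le\dots\le\det\Lambda_J$.

\paragraph{A2} A known $\kappa\ge2$ bounds $N$, $J$, $\sum_nk(x_n,x_n)/\sigma_n^2$, $\|\mathsf y\|^2$, and $k(x_*,x_*)$ at every test point. The target accuracy is $\epsilon\le1/2$, and $L=\log(\kappa/\epsilon)$.

\medskip
A spectral mixture satisfies A1 with $J=2Q$ and amplitudes $\sqrt{c_i}\cos\zeta_i^\top x$ and $\sqrt{c_i}\sin\zeta_i^\top x$. We assume nothing about the positions of the inputs. Define the \emph{crossing ratio}
\begin{equation}\label{eq:chi}
\chi=\max_{j}\left(\frac{\det H_j}{\det\Lambda_j}\right)^{1/2},\qquad H_j=\Lambda_1+\dots+\Lambda_j .
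\end{equation}
The ellipsoid of $H_j$ encloses the first $j$ correlation ellipsoids, and $\chi$ compares its volume with the largest of them. If the shapes are nested, meaning $\Lambda_1\preceq\dots\preceq\Lambda_J$, then $\chi\le J^{D/2}$. For two shapes,
\[
\chi(\Lambda,\Lambda')=\left(\frac{\det(\Lambda+\Lambda')}{\max\{\det\Lambda,\det\Lambda'\}}\right)^{1/2}.
\]
For example, lengthscales $(1,a)$ and $(b,1)$ with $a,b\ge1$ give $\min\{a,b\}\le\chi\le2\min\{a,b\}$. The general ratio is controlled by pairs.

\begin{lemma}\label{lem:pairs}
Let $J\ge2$ and $\chi_2=\max_{i<j}\chi(\Lambda_i,\Lambda_j)$. Then $\chi_2\le\chi\le J^{D/2}\chi_2^D$. If $D=2$, then $\chi\le J\chi_2$.
\end{lemma}
\begin{proof}
The first inequality follows from $\Lambda_i+\Lambda_j\preceq H_j$. For the second, change coordinates so that $\Lambda_j=I$. For $i<j$ we have $\det(I+\Lambda_i)\le\chi_2^2$, so $\Lambda_i\preceq\chi_2^2I$ and $H_j\preceq J\chi_2^2I$. If $D=2$, the determinant is a quadratic form, so $\det H_j\le\sum_{i\le j}\det\Lambda_i+\sum_{i<l\le j}\det(\Lambda_i+\Lambda_l)\le J^2\chi_2^2\det\Lambda_j$.
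\end{proof}

\subsection{Locality and the upper bound}

The precision matrix is local on the scale of any ellipsoid that encloses all the components, wherever the data lie.

\begin{lemma}\label{lem:local}
Assume A1 and A2, and suppose that $\Lambda_j\preceq H$ for all $j$. With $\eta=(\log4\kappa)^{-1/2}$,
\[
|[A^{-1}]_{nm}|\le2\exp(-\eta\,|x_n-x_m|_H).
\]
\end{lemma}
\begin{proof}
Take $u\in\R^D$ with $u^\top Hu=\eta^2$. Put $E=\operatorname{diag}(e^{u^\top x_n})$ and $w_{jn}=w_j(x_n)/\sigma_n$. Conjugating by $E$ leaves the identity unchanged and replaces $g_{\Lambda_j}(\tau)$ by
\[
g_{\Lambda_j}(\tau)e^{u^\top\tau}=e^{\eta_j^2/2}g_{\Lambda_j}(\tau-\Lambda_ju),\qquad \eta_j^2=u^\top\Lambda_ju\le\eta^2\le1 .
\]
Since $g_{\Lambda_j}(\tau)=\E e^{i\xi_j^\top\tau}$ with $\xi_j\sim\mathcal N(0,\Lambda_j^{-1})$, every real vector $v$ satisfies
\[
v^\top EAE^{-1}v=\|v\|^2+\sum_je^{\eta_j^2/2}\,\E\Big[\cos(\xi_j^\top\Lambda_ju)\,\Big|\sum_nv_nw_{jn}e^{i\xi_j^\top x_n}\Big|^2\Big].
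\]
The argument of the cosine is $\mathcal N(0,\eta_j^2)$, so the cosine is negative with probability at most $e^{-\pi^2/8\eta^2}\le1/(4\kappa)$. The squared modulus is at most $\|v\|^2\sum_nw_{jn}^2$, and $\sum_{j,n}w_{jn}^2\le\kappa$. Hence $v^\top EAE^{-1}v\ge\|v\|^2/2$, which gives $\|EA^{-1}E^{-1}\|\le2$. Now read off entry $(n,m)$, with $u=\eta H^{-1}\tau/|\tau|_H$ for $\tau=x_n-x_m\ne0$. If $\tau=0$, the claim follows from $A\succeq I$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under A1 and A2, a deterministic algorithm computes $\Lcal$ to additive error $\epsilon$ in
\[
N\chi^{\omega-1}(JL)^{O(D)}
\]
operations. It then returns the posterior mean at any test point in $(JL)^{O(D)}$ operations, and the posterior variance in $\chi^2(JL)^{O(D)}$ operations, each to error $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:comp}. We expand each component in localised features and integrate the components out in order of volume. By Lemma~\ref{lem:local}, removing the first $j$ components couples only features that lie close together in the metric of $H_j$. A neighbourhood in that metric meets about $\chi$ of the remaining features, so the elimination needs dense algebra only on blocks of that size.

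\subsection{Lower bounds}

Blocks of size $\chi$ do occur, and they can carry arbitrary sparse linear algebra. In the lower bounds, the pair of shapes is treated as given in simultaneously diagonal form.

\begin{theorem}\label{thm:equiv}
\leavevmode
\begin{enumerate}
\item[(a)] Consider an instance of $\Sparse(n,m)$, and put $L=\log(\kappa/\epsilon)$. Let $\Lambda,\Lambda'$ be any shapes with $\chi(\Lambda,\Lambda')\ge C_DmL^{2D}$. In $nL^{O(D)}$ operations, the instance reduces to computing posterior means for $k=g_\Lambda+g_{\Lambda'}$. There are $O(nL^D)$ training and test points, and the noise variance and required accuracy are $e^{-O(L)}$.
\item[(b)] Assume A1, A2 and $\det\Lambda_J=O(\det\Lambda_1)$. With high probability, posterior means at $N$ test points can be computed to error $\epsilon$ using $N(JL)^{O(D)}$ operations and $L^{O(1)}$ calls to
\[
\Sparse\big(N(JL)^{O(D)},\ \chi(JL)^{O(D)}\big),
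\]
whose norm bounds and inverse accuracies are $e^{O(L)}$.
\end{enumerate}
\end{theorem}

For any two shapes of equal volume, then, the posterior mean is equivalent to $\Sparse(N,\chi)$, up to polylogarithmic factors in the cost and in both size parameters.

The idea of (a) is that one component behaves like a family of nearly constant horizontal wires, which hold the unknowns. The other gives vertical wires, which impose the equations. The difficulty is that a wire with $m\approx\chi$ connections is not constant to anything like the precision needed. Making it flat enough directly would require $\chi$ to be a large power of $m$. We instead repeat the whole design on a small grid and cancel the variation along the wires by polynomial extrapolation. This costs only polylogarithmic factors (Appendix~\ref{app:solve}).

The log determinant is also hard. A \emph{$q$-layered graph} has disjoint vertex sets $V_1,\dots,V_q$ and edge sets $E_i\subseteq V_i\times V_{i+1}$, with indices modulo $q$. A \emph{layered cycle} is a cycle with one edge from each $E_i$.

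\begin{theorem}\label{thm:cycle}
Fix an even $q\ge4$ and let $n$ be sufficiently large. Take a $q$-layered graph with at most $n$ edges, whose connected components have at most $m$ vertices. Let $\chi(\Lambda,\Lambda')\ge C_Dm\log^{2D}n$. The existence of a layered cycle can be decided from $2^q$ values of $\Lcal$ for $k=g_\Lambda+g_{\Lambda'}$. Each is on at most $n$ points, with $y=0$, and is needed to accuracy $n^{-(q+1)(q+2)}$.
\end{theorem}

Call an algorithm \emph{high accuracy} if, for every fixed $C$, it evaluates $\Lcal$ on at most $N$ points to error $N^{-C}$ whenever $\kappa\le N^C$. The exponent of its running time must not depend on $C$.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal S$ be any nonempty set of shapes, and consider the spectral mixtures whose shapes lie in $\mathcal S$.
\begin{enumerate}
\item[(a)] If $\chi(\Lambda,\Lambda')$ is bounded over $\mathcal S\times\mathcal S$, then under A2 the cost of Theorem~\ref{thm:upper} is $N(QL)^{O(D)}$ on every dataset.
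\item[(b)] Otherwise, posterior means at polynomially small noise are as hard as general polynomially conditioned sparse systems, already with two components of frequency zero. Under the cycle hypothesis, no high accuracy algorithm runs in time $O(N^{2-c})$ for any $c>0$.
\item[(c)] Let $0<\gamma\le1$, and let $(\Lambda_N,\Lambda'_N)$ be any sequence of pairs with crossing ratio at least $N^\gamma$. Under the hyperclique hypothesis, no high accuracy algorithm for the kernels $g_{\Lambda_N}+g_{\Lambda_N'}$ runs in time $O(N^{1+\gamma/2-c})$ for any $c>0$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:det}. If $J$ and $\chi$ are $N^{o(1)}$, Theorem~\ref{thm:upper} gives a high accuracy algorithm with cost $N^{1+o(1)}$. Part (c) conditionally excludes this whenever a pair of allowed shapes has a crossing ratio that is a positive power of $N$. At $\chi\approx N$, the exponent in (b) matches the upper bound if $\omega=2$.

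\subsection{Precomputation}

During training the data stay fixed while the prior changes. As with IFF, we fix a bandwidth $\Omega$ in advance. Let $M$ be the number of cubes, in a grid of side $1/\Omega$, that contain data.

\begin{theorem}\label{thm:pre}
Given $\Omega,\kappa,\epsilon$, a summary of size $ML^{O(D)}$ can be computed from the data in $NL^{O(D)}$ operations, with the following property. Take any spectral mixture with $\|\zeta_i\|\le\Omega$ and $\Lambda_i\succeq\Omega^{-2}I$ for all $i$, and any common noise variance, such that A2 holds. The outputs of Theorem~\ref{thm:upper} can then be obtained from the summary alone, with $\Lcal$ costing
\[
M\chi^{\omega-1}(QL)^{O(D)}
\]
operations and test points costing the same as before.
\end{theorem}

The proof is in Appendix~\ref{app:pre}. A Fourier grid that covers the bandwidth $\Omega$ over the bounding box of the data has at least order $M$ features. For nested shapes, the cubic cost per step of IFF therefore becomes nearly linear. There is no upper limit on $\Lambda_i$, so peaks may collapse towards spectral lines during training.

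\subsection{Limitations}

The polylogarithmic factors are large. We have not implemented the algorithm, and we make no claim about its practical speed or its behaviour at fixed floating point precision. The cost is polynomial in the number of components.

The exact equivalence covers only posterior means with components of comparable volume. Elsewhere a gap remains between the exponents of $\chi$ in the two bounds. For $D\ge3$ and more than two shapes, Lemma~\ref{lem:pairs} relates the ratio in the upper bound only polynomially to the pairwise ratio in the lower bounds.

The lower bounds are worst case over datasets, and they count any precomputation. They use polynomially small noise or inverse polynomial accuracy, so they do not exclude fast, coarse approximations on noisy data.

\section{Examples}\label{sec:examples}

\paragraph{Nested priors} In one dimension all shapes are nested, so Corollary~\ref{cor:dichotomy}(a) covers every spectral mixture at arbitrary sampling times. In any fixed dimension it covers mixtures whose shapes are multiples of one matrix, and mixtures whose lengthscale vectors are ordered coordinate by coordinate. Theorem~\ref{thm:upper} also allows chirps, change points and spatially varying weights, since the amplitudes in A1 are arbitrary.

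\paragraph{Limits of mixtures} By Lemma~\ref{lem:stable} below, a kernel is covered if it can be approximated uniformly by a mixture with few components. A periodic kernel multiplied by a Gaussian gives one component per retained harmonic, all of the same shape. A Mat\'ern kernel of fixed smoothness needs $O(L^2)$ proportional shapes, by the trapezoidal rule \citep[Lemma~4]{kielstra2024}.

\paragraph{Crossing priors} Suppose a spatiotemporal model adds persistent local effects to short-lived regional ones. It has lengthscales $(1,a)$ and $(b,1)$, so $\chi$ is about $\min\{a,b\}$. The usual spectral mixture with unconstrained lengthscales in each coordinate contains such pairs whenever $D\ge2$, and so falls under Corollary~\ref{cor:dichotomy}(b). Ordering its lengthscale vectors moves it to case (a), with the frequencies and weights left free.

\section{Conclusions}

For spectral mixtures with few components in fixed dimension, the worst case cost of regression is tied to how far the components are from being nested. Nested priors admit nearly linear time on every dataset. Crossing priors contain sparse linear systems whose size is the crossing ratio, up to polylogarithmic factors. The main open problems are to find the exact exponent of $\chi$ for the marginal likelihood, and to decide whether crossing remains an obstacle when the noise is moderate and an error of one nat is acceptable.

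\appendix

\section{Computation}\label{app:comp}

This appendix proves Theorem~\ref{thm:upper}. We start with stability under a change of kernel.

\begin{lemma}\label{lem:stable}
Assume A2. Let $\tilde k$ be a covariance function with $|k(x,x')-\tilde k(x,x')|\le\delta\sqrt{k(x,x)k(x',x')}$, where $\delta\le1$. Replacing $k$ by $\tilde k$ changes $A$ and $A^{-1}$ by at most $\kappa\delta$ in norm. It changes $\Lcal$ and each posterior mean and variance by $O(\kappa^3\delta)$.
\end{lemma}
\begin{proof}
The Frobenius norm gives $\|A-\tilde A\|\le\kappa\delta$. Both matrices are $\succeq I$, so their inverses differ by at most $\kappa\delta$, and their log determinants by at most $N\kappa\delta$. Finally $\|\mathsf k_*\|\le\kappa$, $\|\mathsf k_*-\tilde{\mathsf k}_*\|\le\kappa\delta$ and $\|\mathsf y\|^2\le\kappa$.
\end{proof}

\paragraph{Features} Let $\ell\ge L$ be a large integer, fixed below. Put $\delta=e^{-\ell}$ and $h=\ell^{-1/2}$. For a shape $\Lambda$ and $z\in h\Lambda^{1/2}\mathbb Z^D$, let $\phi_z(x)=(2h^2/\pi)^{D/4}\exp(-|x-z|_\Lambda^2)$. With $\bar x=(x+x')/2$, Poisson summation gives
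\[
\sum_z\phi_z(x)\phi_z(x')=g_\Lambda(x-x')\Big(\frac{2h^2}{\pi}\Big)^{D/2}\sum_ze^{-2|z-\bar x|_\Lambda^2}=g_\Lambda(x-x')\big(1+O(e^{-\pi^2\ell/2})\big).
\]
Set $\phi_z(x)$ to zero when $|x-z|_\Lambda>2\sqrt\ell$. At each $x$, the squares of the removed values sum to $O(e^{-4\ell})$. By Cauchy--Schwarz, the truncated features reproduce $g_\Lambda$ to uniform error $\delta$, and $O(\ell^D)$ of them are nonzero at any point.

Let $U_j$ have entries $w_j(x_n)\phi_z(x_n)/\sigma_n$ for the shape $\Lambda_j$, with zero columns omitted. Lemma~\ref{lem:stable} applies to the kernel defined by these features, and $\sum_j\|U_j\|_F^2\le2\kappa$.

\paragraph{Stages} Let $r=\lceil\log_22\kappa\rceil$. Replace each $U_j$ by the $r+1$ blocks $\sqrt\beta\,U_j$, for $\beta=2^{-r},2^{-r},2^{-r+1},\dots,2^{-1}$. These weights sum to one. In order, the blocks form $V=[V_1,\dots,V_T]$, where $T=O(JL)$. Let $j(t)$ be the component of block $t$, and put $A_t=I+\sum_{i\le t}V_iV_i^\top$. Then $V_tV_t^\top\preceq A_{t-1}$. Indeed, the first block of a component has norm at most one, and each later block has the same weight as all earlier blocks of that component together.

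Call the columns of $V$ features. At most $\lambda=O(T\ell^D)$ are nonzero at any point, so there are at most $N\lambda$ in all. We eliminate the blocks of $B=I+V^\top V$ in order. By the Woodbury identity, the Schur complement before stage $t$ is
\begin{equation}\label{eq:schur}
S_t=I+V_{\ge t}^\top A_{t-1}^{-1}V_{\ge t}=\begin{pmatrix}P_t&C_t\\C_t^\top&G_t\end{pmatrix},\qquad S_{t+1}=G_t-C_t^\top P_t^{-1}C_t .
\end{equation}
We have $\|S_t\|\le3\kappa$, and the splitting ensures $I\preceq P_t\preceq2I$. Also $\log\det A_T=\sum_t\log\det P_t$.

For a vector $b$, forward substitution starts with $b^{(1)}=b$, splits $b^{(t)}=(b_t,b')$, and sets $b^{(t+1)}=b'-C_t^\top P_t^{-1}b_t$. Then $b^\top B^{-1}b=\sum_tb_t^\top P_t^{-1}b_t$. The vector $a=B^{-1}b$ is found backwards from $a_t=P_t^{-1}(b_t-C_ta_{>t})$.

Taking $b=V^\top\mathsf y$ gives $\mathsf y^\top A_T^{-1}\mathsf y=\|\mathsf y\|^2-b^\top B^{-1}b$. Let $v_*$ hold the feature values at $x_*$, without the noise scaling. The posterior mean is $v_*^\top a$. The variance is $v_*^\top B^{-1}v_*$, plus the squared values at $x_*$ of the omitted features.

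\paragraph{Sparsity} At stage $t$, tile space by cells that are cubes of side $R=\ell^2$ in the coordinates $H_{j(t)}^{-1/2}x$. Call two remaining features \emph{near} if they are nonzero at data points that lie in equal or adjacent cells.

Lemma~\ref{lem:local} applies, with $H=H_{j(t)}$, to the exact kernel made of the component weights used before stage $t$. We have $\eta R\ge\ell$. With Lemma~\ref{lem:stable}, this shows that entries of $A_{t-1}^{-1}$ between non-adjacent cells are at most $(2+\kappa)\delta$ in magnitude. Each feature has $1$-norm at most $\sqrt{2N\kappa}$. Hence, by \eqref{eq:schur},
\begin{equation}\label{eq:far}
\text{entries of $S_t$ between features that are not near are }O(\kappa^3\delta).
\end{equation}

For an occupied cell $c$, let $F_c$ be the set of remaining features that are nonzero at some data point within two cells of $c$. We claim that
\begin{equation}\label{eq:count}
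|F_c|\le T\chi\,\ell^{O(D)},\qquad \sum_c|F_c|\le5^DN\lambda .
\end{equation}
The second bound is immediate. For the first, a remaining feature belongs to a component $l\ge j(t)$, and $H_l\succeq H_{j(t)}$ and $H_l\succeq\Lambda_l$. So the lattice tiles centred at the features of component $l$ in $F_c$ all lie in one $|\cdot|_{H_l}$-ball of radius $O(R)$. That ball has volume $O(R^D)\sqrt{\det H_l}$, and each tile has volume $h^D\sqrt{\det\Lambda_l}$. Now use \eqref{eq:chi}.

A feature of block $t$ has support of diameter at most $4\sqrt\ell\le R$ in $|\cdot|_{H_{j(t)}}$. Assign it a home cell $c$ containing a data point where it is nonzero. All features near it lie in $F_c$, and those from block $t$ have their homes within three cells of $c$.

\paragraph{Algorithm and cost} We maintain a symmetric approximation $\hat S_t$ supported on near pairs. The matrix $\hat S_1=B$ is formed directly, from $O(N\lambda^2)$ products. At stage $t$, we expand $\hat P_t^{-1}$ and $\log\hat P_t$ in Taylor series about $\frac32I$, to degree $2\ell$. We apply \eqref{eq:schur} with this approximate inverse, and retain the entries that are near at stage $t+1$.

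When grouped by home cell, $\hat P_t$ is block banded with a bandwidth of three cells, so its polynomials have a bandwidth of $O(\ell)$ cells. The rows of $\hat C_t$ with home $c$ are supported on $F_c$. Each stage therefore consists of products of dense blocks whose dimensions are bounded by the sizes $|F_c|$, and each cell takes part in $\ell^{O(D)}$ products. Storing entries in search trees adds a logarithmic factor. By \eqref{eq:count}, the total cost is
\[
(T\ell)^{O(D)}\max_t\sum_c|F_c|^\omega\le N\chi^{\omega-1}(T\ell)^{O(D)}.
\]
This also covers substitution with $b=V^\top\mathsf y$. A mean query then reads $\lambda$ entries of $a$.

For a variance query, we run forward substitution on $v_*$. Each stage extends its support by $O(\ell)$ cells, and the norms $|\cdot|_{H_{j(t)}}$ are non-increasing in $t$. So at stage $t$ the support consists of features that are nonzero somewhere within $O(t\ell)$ cells of $x_*$. The query touches $(T\ell)^{O(D)}$ blocks and costs $\chi^2(T\ell)^{O(D)}$.

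\paragraph{Error} Let $e_t=\|\hat S_t-S_t\|$ and $\Xi=\kappa N\lambda$. While $e_t\le1/4$, the spectrum of $\hat P_t$ lies in $[3/4,9/4]$, where both Taylor series converge with ratio $1/2$. The computed inverse therefore has error $O(e_t+\delta)$, and the computed log determinant has error $O(N\lambda(e_t+\delta))$.

Before truncation, the update has error $O(\kappa^2(e_t+\delta))$. By \eqref{eq:far}, truncation leaves every entry with error $O(\kappa^3(e_t+\delta))$. Hence $e_{t+1}\le\Xi^{O(1)}(e_t+\delta)$, with $e_1=0$. Each substitution step is a linear map of norm $O(\kappa)$, applied with error $O(\kappa(e_t+\delta))$. All outputs thus have error at most $\Xi^{O(T)}\delta$.

Since $T=O(JL)$ and $\log\Xi=O(L+\log\ell)$, the choice $\ell=\lceil C_DJL^2\rceil$ makes this at most $\epsilon/2$ and keeps every $e_t\le1/4$. Lemma~\ref{lem:stable} accounts for the remaining error. \qed

\section{Reductions}

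\subsection{Sites}\label{app:sites}

Diagonalise $\Lambda$ and $\Lambda'$ simultaneously, and scale each coordinate so that the smaller of its two lengthscales is one. This preserves $\chi$. Write $x=(s,t)$, where $\Lambda$ has lengthscales $1$ in $s$ and $a_d\ge1$ in $t_d$, and $\Lambda'$ has lengthscales $b_d\ge1$ in $s_d$ and $1$ in $t$. Then
\[
\chi(\Lambda,\Lambda')\le2^{D/2}\min\Big\{\prod_da_d,\ \prod_db_d\Big\}.
\]

Let $p$ be a large integer, and put $\theta=4^{-(D+1)}$. For each coordinate $d$, let $W_d$ be $\theta/p$ times its longer lengthscale. Coordinates with $W_d<4p$ are fixed at zero and dropped. The \emph{base box} is $\prod_d[0,W_d]$.

An \emph{$s$-site} is a vector $s$ whose coordinates are multiples of $p$ in $[p,W_d-p]$, and $t$-sites are defined in the same way. There are at least $\prod_d(W_d/4p)$ sites of each kind, where the product runs over all the original coordinates of that kind. This is at least $c_D\chi p^{-2D}$. In particular, if two or more sites are guaranteed, a coordinate of each kind survives.

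Separate blocks of a problem use separate copies of the construction, translated along $s_1$ by distinct multiples of $p^2b_1$.

\subsection{Proof of Theorem~\ref{thm:equiv}(a)}\label{app:solve}

Put $\delta=2^{-(D+1)p}$, so that $\theta^p=\delta^2$ and $2^{pD}\delta=2^{-p}$. We write $\Gamma$ for any quantity bounded by $(\kappa p)^{O(1)}$, with an exponent depending only on $D$. We take $p=\lceil C_DL\rceil$, so that $\Gamma2^{-p}\le\epsilon$.

\paragraph{Three-term equations} Give each block a reference variable $u_0$, whose intended value is zero. For each nonzero $Z_{ij}$, add a variable $z$ and the equation $z-Z_{ij}u_j-(1-Z_{ij})u_0=0$. For row $i$, pad the list of these variables with copies of $u_0$ up to the next power of two, $2^e$. Average them along a binary tree, using equations $2z-z'-z''=0$. At the root, impose $z-u_0=2^{-e}h_i$.

Each block now has $O(m)$ variables and equations. After normalising, and padding with a zero coefficient where needed, equation $r$ reads
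\begin{equation}\label{eq:three}
\sum_{i=1}^3v_{ri}u_{j(r,i)}=c_r,\qquad\|v_r\|=1,\qquad v_r\perp\mathbf 1 .
\end{equation}
There is an exact solution $u$ with entries bounded by $\Gamma$. Conversely, suppose that $\hat u$ satisfies \eqref{eq:three} to error $\varepsilon'$. After subtracting $\hat u_0$ in each block, its original variables solve $Zu=h$ to error $\Gamma\varepsilon'$. So it suffices to satisfy \eqref{eq:three} to error $\Gamma2^{-p}$.

\paragraph{The dataset} Within a block, give each equation its own $s$-site $s^r$ and each variable its own $t$-site $t^j$. The assumption on $\chi$ provides enough sites. Choose a unit vector $\tau_r\in\R^3$ orthogonal to $\mathbf 1$ and $v_r$, and put
\[
x_{ri}=\big(s^r+\delta\tau_{ri}e_1,\ t^{j(r,i)}\big),\qquad y_{ri}=c_rv_{ri}.
\]
Observe the value $y_{ri}$ at every \emph{replica} $x_{ri}+(l_dW_d)_d$, with each $l_d\in\{0,\dots,p-1\}$. The noise standard deviation is $\sigma=\delta^3$. There are $O(np^D)$ observations.

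The posterior mean $\hat f$ minimises $\|f\|^2+\sigma^{-2}\sum_n(f(x_n)-y_n)^2$ over the reproducing kernel Hilbert space (RKHS) of $k$. Here $\|f\|^2$ is the minimum of $\|f_1\|^2+\|f_2\|^2$ over decompositions $f=f_1+f_2$ into the spaces of $g_\Lambda$ and $g_{\Lambda'}$.

Those spaces are tensor products of one-dimensional Gaussian spaces. For unit lengthscale, the functions $e^{-z^2/2}z^i/\sqrt{i!}$ form an orthonormal basis \citep{steinwart2006}, and the reproducing property gives $|f^{(i)}|\le(2i)^{i/2}\|f\|$.

\paragraph{A function that fits the data} Let $\Psi(z)=e^{-z^2/2}\sum_{i<p}(z^2/2)^i/i!$. Then
\[
\|\Psi\|^2=\sum_{i<p}4^{-i}\binom{2i}{i}\le p,\qquad 0\le1-\Psi(z)\le\frac{(z^2/2)^p}{p!},\qquad 0\le\Psi(z)\le2^pe^{-z^2/4}.
\]
In particular, $\Psi(z)=1+O(\delta^2)$ for $|z|\le\theta$.

By \eqref{eq:three}, the vector $(y_{ri}-u_{j(r,i)})_i$ is orthogonal to $v_r$. It therefore equals $\alpha_r\mathbf 1+\alpha_r'\tau_r$, with $|\alpha_r|,|\alpha'_r|\le\Gamma$. For one block, define
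\begin{align*}
f_1^\star(s,t)&=\prod_d\Psi(t_d/a_d)\sum_r\sum_{\bar s}\Big(\alpha_r+\frac{\alpha_r'}{\delta}(s_1-\bar s_1)\Big)e^{-\|s-\bar s\|^2/2},\\
f_2^\star(s,t)&=\prod_d\Psi(s_d/b_d)\sum_j\sum_{\bar t}u_je^{-\|t-\bar t\|^2/2},
\end{align*}
where $\bar s$ and $\bar t$ run over the replicas of $s^r$ and $t^j$. Let $f^\star$ be the sum of $f_1^\star+f_2^\star$ over the blocks, each translated to its position. The triangle inequality gives $\|f^\star\|\le\Gamma/\delta$.

At a replica of $x_{ri}$, the plateau factors of its own block are $1+O(\delta^2)$. The terms centred at its own two sites contribute $\alpha_r+\alpha_r'\tau_{ri}+u_{j(r,i)}=y_{ri}$, up to error $\Gamma\delta^2$. Other sites are at distance at least $p-1$, and other blocks are at distance at least $(p^2-1)b_1$. Together they contribute at most $\Gamma\delta^{-1}e^{-p^2/4}\le\Gamma\delta^2$.

So the objective at $f^\star$ is at most $\Gamma\delta^{-2}$, and the same holds at the minimiser. Hence $\hat f=f_1+f_2$, where
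\begin{equation}\label{eq:fit}
\|f_1\|,\|f_2\|\le\Gamma/\delta,\qquad|\hat f(x_n)-y_n|\le\Gamma\delta^2\ \text{ for all }n .
\end{equation}

\paragraph{Extrapolation} Fix a block and move its origin to zero. Let $\varphi_0,\dots,\varphi_{p-1}$ be the Lagrange basis for the nodes $0,\dots,p-1$. On the base box, define
\[
(\Ecal_df)(x)=\sum_{l=0}^{p-1}\varphi_l(-x_d/W_d)\,f(x+lW_de_d),\qquad\Ecal=\prod_d\Ecal_d .
\]
Thus $\Ecal_d$ extrapolates from the $p$ replicas of $x$ back to $x_d=0$, and it reproduces constants.

On $[-1,0]$, the product formula gives $|\varphi_l|\le\binom p{l+1}$. By the product rule, the first two derivatives of $\varphi_l$ are at most $p^2\binom p{l+1}$ in magnitude. So the coefficients of $\Ecal_d$ have absolute sum at most $2^p$.

By the interpolation remainder, $\Ecal_df(x)$ differs from the value of $f$ at $x_d=0$ by at most $W_d^p\sup|\partial_d^pf|$. For $f_1$ and a $t$-coordinate, this is at most
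\[
(W_d/a_d)^p(2p)^{p/2}\|f_1\|\le\theta^p\|f_1\|=\delta^2\|f_1\| .
\]
The same bound holds for $f_2$ and an $s$-coordinate. Replace these operators by evaluation at zero, one at a time, and use \eqref{eq:fit}. This gives
\begin{equation}\label{eq:additive}
\Ecal\hat f(s,t)=F(s)+G(t)+O(\Gamma2^{-p}).
\end{equation}
Here $F$ is $f_1(\cdot,0)$ with the $s$-operators applied, and $G$ is $f_2(0,\cdot)$ with the $t$-operators applied.

Since $W_d\ge1$, the derivative bounds give $|\partial_{s_1}^2F|\le\Gamma2^{pD}/\delta$. As $v_r$ is orthogonal to $\mathbf 1$ and $\tau_r$, Taylor's theorem yields
\[
\sum_iv_{ri}F(s^r+\delta\tau_{ri}e_1)=O(\Gamma2^{pD}\delta)=O(\Gamma2^{-p}).
\]
All replicas of $x_{ri}$ carry the same observation, so \eqref{eq:fit} gives $\Ecal\hat f(x_{ri})=y_{ri}+O(\Gamma2^{-p})$. Multiply this by $v_{ri}$, sum over $i$, and use \eqref{eq:additive}:
\[
\sum_iv_{ri}G(t^{j(r,i)})=c_r+O(\Gamma2^{-p}).
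\]

Finally, set $\hat u_j=\Ecal\hat f(0,t^j)=F(0)+G(t^j)+O(\Gamma2^{-p})$. The constant $F(0)$ cancels in \eqref{eq:three}, so $\hat u$ satisfies those equations to error $\Gamma2^{-p}$. Each $\hat u_j$ is a combination of at most $p^D$ posterior means. Computing these to accuracy $\delta$ adds an error of at most $2^{-p}$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}(b)}

Use the features of Appendix~\ref{app:comp} with $\ell=\lceil C_DL\rceil$, and put $U=[U_1,\dots,U_J]$. Use a single tiling, that of $H_J$. For each occupied cell $c$, its \emph{patch} consists of the data in $c$ and the adjacent cells. Let $A^c$ be the corresponding principal submatrix of $A$.

For $x_n\in c$, Lemma~\ref{lem:local} shows that the entries of $A^{-1}e_n$ outside the patch are at most $2\delta$. Its restriction to the patch thus solves $A^cv=e_n$ with residual $\kappa^{O(1)}\delta$. Since $A^c\succeq I$, the $n$th entries of $A^{-1}\mathsf y$ and $(A^c)^{-1}\mathsf y^c$ agree to error $\kappa^{O(1)}\delta$.

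By Lemma~\ref{lem:stable} and the Woodbury identity, it is therefore enough to solve one system with matrix $I+X^\top X$ per patch, where $X$ holds the rows of $U$ in that patch. Each data point lies in at most $3^D$ patches, and each row has $O(J\ell^D)$ nonzeros. The volume count in \eqref{eq:count}, together with $\det\Lambda_J=O(\det\Lambda_1)$, shows that $X$ has $d\le\chi(JL)^{O(D)}$ nonzero columns.

To reduce the number of rows, we use the recursive sampling scheme of \citet{kapralov2017}. For $\mu=2^r,2^{r-1},\dots,1$, we maintain a rescaled sample $\tilde X$ of $O(d\log\kappa)$ rows such that $G=\mu I+\tilde X^\top\tilde X$ is spectrally within a factor two of $\mu I+X^\top X$. The empty sample works at the start.

For a row $X_n$, the number $X_nG^{-1}X_n^\top$ is within a factor four of its ridge leverage score at parameter $\mu/2$, and these scores sum to at most $d$. That number is the squared norm of $[\sqrt\mu I;\tilde X]G^{-1}X_n^\top$. A random projection therefore estimates it to a constant factor for all rows at once, using $O(\log\kappa)$ solves with $G$ \citep{spielman2011}. Adding $1/N$ to each estimate absorbs the error of the solver. We keep each row independently, with probability $C\log\kappa$ times its estimate, capped at one, and rescale it. By the matrix Chernoff bound, this gives the next sample with high probability.

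At $\mu=1$, Richardson iteration preconditioned by $G$ needs $O(L)$ further solves. Every $G$ satisfies $\|G\|,\|G^{-1}\|=O(\kappa)$ and has $\chi(JL)^{O(D)}$ nonzeros. Running all patches together turns each solve into one call to $\Sparse$ of the stated size.

We have now computed $A^{-1}\mathsf y$. After forming $U^\top A^{-1}\mathsf y$, each posterior mean is an inner product with $O(J\ell^D)$ feature values. \qed

\subsection{Proofs of Theorem~\ref{thm:cycle} and Corollary~\ref{cor:dichotomy}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Use Appendix~\ref{app:sites} with $p=\lceil\log n\rceil$, and one block for each connected component. Give the vertices of odd layers distinct $s$-sites, and those of even layers distinct $t$-sites. Each edge then determines a point $(s,t)$. All kernel values lie in $[0,2]$. The value is at least $e^{-D\theta^2/2}\ge1/2$ for edges that share a vertex, and at most $2e^{-p^2/2}$ for other pairs.

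For $S\subseteq\{1,\dots,q\}$, let $K_S$ be the kernel matrix of the edges in $\bigcup_{i\in S}E_i$. Put
\[
\Theta_l=\sum_S(-1)^{q-|S|}\tr K_S^l .
\]
By inclusion--exclusion, $\Theta_l$ is the sum of the cyclic products of kernel values over all sequences of $l$ edges that meet every $E_i$. So $\Theta_l=0$ for $1\le l<q$.

For $l=q$, such a sequence has exactly one edge from each $E_i$. Only cyclically adjacent edge sets share vertices. Hence, if all cyclically consecutive edges of the sequence share a vertex, they form a layered cycle. It follows that $\Theta_q\ge2^{-q}$ if a layered cycle exists, and $\Theta_q\le(2n)^qe^{-p^2/2}=o(1)$ otherwise.

With $y=0$ and $\sigma^{-2}=z=n^{-(q+2)}$, the value of $\Lcal$ determines $\log\det(I+zK_S)$. Since $\tr K_S\le2n$, Taylor's theorem gives
\[
\sum_S(-1)^{q-|S|}\log\det(I+zK_S)=-\frac{z^q}{q}\Theta_q+O\big(2^q(2nz)^{q+1}\big).
\]
The remainder is $o(z^q)$. Values of $\Lcal$ with error $z^{q+1}$ therefore determine $\Theta_q$ up to $o(1)$.
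\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Part (a) follows from Lemma~\ref{lem:pairs} and Theorem~\ref{thm:upper}.

In (b), the set $\mathcal S$ contains pairs of arbitrarily large crossing ratio, so Theorems~\ref{thm:equiv}(a) and~\ref{thm:cycle} apply with no restriction on the block size. Random colouring reduces directed $q$-cycle detection to the layered case \citep{alon1995}. Subdividing every edge makes the number of layers even.

For (c), suppose that time $O(N^{1+\gamma/2-c})$ is possible, where we may assume $0<c<\gamma$. Let $q$ be a multiple of six such that $g=2q/3+1>3/c$. By copying the vertex set, it suffices to detect a $q$-clique in a $q$-partite 3-uniform hypergraph with parts of size $n$. Split each part into groups of size $n_0$, and treat every choice of one group per part separately.

For each choice, build a $q$-layered graph. Layer $V_i$ consists of the tuples with one vertex from each of the groups in parts $i,\dots,i+g-2$, taken cyclically. Each tuple from parts $i,\dots,i+g-1$ that forms a clique gives an edge from its prefix to its suffix. Any three parts lie in a cyclic window of length $g$, because one of the three gaps between them is at least $q/3$. So layered cycles correspond to $q$-cliques.

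The disjoint union of these graphs has at most $N=\Theta(n^qn_0^{g-q})$ edges, and its components have $O(n_0^g)$ vertices. Choose $n_0=\lceil n^\beta\rceil$, with $\beta\in(0,1)$ such that $n_0^g=\Theta(N^{\gamma-c})$. This is possible because $\beta g/(q-\beta(q-g))$ increases from $0$ to $1$.

Theorem~\ref{thm:cycle} now applies to the pair $(\Lambda_N,\Lambda'_N)$. Building the instance takes $N^{1+o(1)}$ time, which is polynomially less than $n^q$. The evaluations of $\Lcal$ take time of order
\[
N^{1+\gamma/2-c}=O\big(Nn_0^{g/2}N^{-c/2}\big)=O\big(n^qn_0^{3/2-cg/2}\big),
\]
where we used $3g/2-q=3/2$ and $n_0^g=O(N)$. The exponent of $n_0$ is negative, which contradicts the hyperclique hypothesis.
\end{proof}

\section{Precomputation}\label{app:pre}

We prove Theorem~\ref{thm:pre} using Carath\'eodory--Tchakaloff subsampling \citep{piazzon2017}. Let $p=\lceil C_DL\rceil$. In each occupied cube, fit a polynomial $\bar y$ of degree less than $p$ to the observations by least squares. Let $\varrho$ be the total residual sum of squares.

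By Carath\'eodory's theorem, each cube has a subset of at most $\binom{2p+D}{D}$ of its inputs, with weights $\pi_i>0$, that reproduces the sum over its inputs of every polynomial of degree at most $2p$. We find it by adding inputs one at a time and removing linear dependencies among the moment vectors, at cost $p^{O(D)}$ per input. The summary consists of the chosen inputs, their weights, the values $\bar y(x_i)$, and the numbers $\varrho$ and $N$.

If $\tilde f$ is a polynomial of degree less than $p$ on each cube, then
\[
\sum_n\big(y_n-\tilde f(x_n)\big)^2=\varrho+\sum_i\pi_i\big(\bar y(x_i)-\tilde f(x_i)\big)^2 .
\]
Consider any GP with sample paths of this form. Its posterior given the data equals its posterior given the pseudo-observations $\bar y(x_i)$ with noise variances $\sigma^2/\pi_i$. The log marginal likelihood of the data equals that of the pseudo-data plus
\[
-\frac{\varrho}{2\sigma^2}-\frac N2\log(2\pi\sigma^2)+\frac12\sum_i\log\frac{2\pi\sigma^2}{\pi_i}.
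\]
The pseudo-data satisfy A2 with the same $\kappa$, because $\sum_i\pi_i=N$ and $\sum_i\pi_i\bar y(x_i)^2\le\sum_ny_n^2$.

Now let $f$ have one of the allowed spectral mixture kernels. Let $\tilde f(x)$ be its Taylor polynomial of degree $p-1$ about the centre $z$ of the cube containing $x$. The normalised spectral measure of $f$ is a mixture of the distributions $\mathcal N(\pm\zeta_i,\Lambda_i^{-1})$. Under each of them, $\xi^\top(x-z)$ has mean and standard deviation at most $\sqrt D$ in magnitude. Therefore, for large $p$,
\[
\big(\E|f(x)-\tilde f(x)|^2\big)^{1/2}\le\sqrt{k(0)}\,\frac{\big(\sqrt D(1+\sqrt{2p})\big)^p}{p!}\le\sqrt{k(0)}\,e^{-p}.
\]
The covariance functions of $f$ and $\tilde f$ thus differ by at most $3k(0)e^{-p}$ everywhere.

Apply Lemma~\ref{lem:stable} once to the data and once to the pseudo-data. Up to the explicit constant above, the two regression problems with prior $k$ have the same outputs to error $O(\kappa^3e^{-p})\le\epsilon/2$. Theorem~\ref{thm:upper}, applied to the pseudo-data with accuracy $\epsilon/2$, completes the proof. \qed

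\end{document}
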